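# Facial reduction certificates from the self-dual homogeneous model: a least-residual proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Permenter, Friberg and Andersen classified the relative interior solutions of the self-dual homogeneous model of a finite-dimensional conic problem. When such a solution gives neither a complementary solution nor an improving ray, it gives an optimal facial reduction certificate for each problem, primal or dual, that fails Slater's condition, and at least one problem fails it. We give a simpler proof of this theorem, for every non-empty, closed, convex cone and with no rank assumption on the data. The original proof uses two proper-separation arguments and the strong duality theorem. We replace all three by one short lemma, proved by minimizing the residual of some of the model's equations. Strong duality for a strictly feasible primal-dual pair then follows as a corollary.

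## 1 Introduction

Fix a finite-dimensional inner-product space $\mathcal V$, a linear map $A:\mathcal V\to\mathbb R^m$, and vectors $b\in\mathbb R^m$ and $c\in\mathcal V$. A non-empty, closed, convex cone $\mathcal C\subseteq\mathcal V$ with dual cone $\mathcal C^*$ then determines a primal problem $\mathbf P(\mathcal C)$ and a dual problem $\mathbf D(\mathcal C)$:

$$
\begin{array}{llcll}
\text{minimize} & \langle c,x\rangle &\qquad& \text{maximize} & \langle b,y\rangle\\
\text{subject to} & Ax=b,\ \ x\in\mathcal C, && \text{subject to} & c-A^*y=s,\ \ s\in\mathcal C^*.
\end{array}
\tag{1}
$$

Their *self-dual homogeneous model*, which goes back to Goldman and Tucker [4], is the system

$$
\begin{gathered}
Ax-b\tau=0,\qquad c\tau-A^*y=s,\qquad \langle b,y\rangle-\langle c,x\rangle=\kappa,\\
(x,s,y,\tau,\kappa)\in\mathcal C\times\mathcal C^*\times\mathbb R^m\times\mathbb R_+\times\mathbb R_+ .
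\end{gathered}
\tag{2}
$$

We write $\mathbf H(\mathcal C)$ for its cone of solutions. A solution with $\tau>0$ scales to an optimal pair for (1), and a solution with $\kappa>0$ proves that one of the two problems is infeasible. The main theorem of Permenter, Friberg and Andersen [10, Theorem 1] explains the remaining case. If a point of $\operatorname{relint}\mathbf H(\mathcal C)$ has $\tau=\kappa=0$, it supplies the certificates that drive the facial reduction algorithm of Borwein and Wolkowicz [1].

The work in that theorem lies in three existence claims, all made for the case $\tau=\kappa=0$. A primal certificate exists if the primal fails Slater's condition, a dual certificate exists if the dual fails it, and at least one of these failures occurs. In [10], the first two claims each take a proper-separation argument, followed by an analysis of the separating hyperplane. The third is deduced from the strong duality theorem.

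We prove the three claims at once. Keep some of the equations of (2), shift the cone into its relative interior, and minimize the residual of the kept equations. If the least residual is zero, those equations have a strictly feasible solution. If it is not, skew-symmetry shows that *the least residual is itself a solution of the whole model*. Table 1 lists the three choices of equations that we need. The only duality fact we cite is $\mathcal C^{**}=\mathcal C$, which [10] also uses.

| Equations of (2) kept | A zero least residual gives | A non-zero least residual gives |
|---|---|---|
| First | a primal Slater point | a primal certificate |
| Second | a dual Slater point | a dual certificate |
| All three | a contradiction with $\tau\kappa=0$ | a certificate for at least one problem |

*Table 1: The three uses of Lemma 1, when $\tau=\kappa=0$ throughout $\mathbf H(\mathcal C)$.*

The ingredients have a history. Lemma 1 is an instance of the conic Gordan–Stiemke alternative, and we do not claim the alternative as new. Reading a certificate off a least residual is a classical idea; see Dax [2] for Farkas' lemma and Liu, Ryu and Yin [5] for conic problems. The skew-symmetric form of (2) is standard [4, 7, 12]. Nesterov [8] recently applied Gordan's theorem to a homogenized primal-dual system, over a proper cone and with a prescribed positive gap, to design infeasible-start methods. The restriction to relative interior solutions comes from de Klerk, Roos and Terlaky [3] and from [10], and Step 1 of our proof follows [10]. Our contribution is to derive all three existence claims from a single lemma in which only a subspace varies.

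There are two other ways to shorten the original proof, but both move the work elsewhere. One can quote characterizations of Slater's condition, such as [6, Proposition 3]. These rest on separate primal and dual separation arguments, and they leave the third claim open. One can also obtain a non-trivial solution of (2) from the extended embedding [7, 12], as in [10, Section 3.3], but that argument again invokes strong duality. Our comparisons refer to the August 2016 version of [10], which contains the simplest proof known to us. We have not compared against the text of the journal version or of Permenter's thesis [9].

Section 2 fixes terminology and lists the facts we use. Section 3 proves the lemma and the theorem, and derives two corollaries.

## 2 Background on cones and certificates

### 2.1 Cones and relative interiors

All spaces are finite-dimensional. For a set $\mathcal G$, let $\mathcal G^*:=\{z:\langle z,g\rangle\ge0\ \ \forall g\in\mathcal G\}$, and let $\mathcal G^\perp$ be the set of vectors orthogonal to $\mathcal G$. We abbreviate $\{z\}^\perp$ to $z^\perp$.

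Let $\mathcal G$ be a convex cone containing the origin. Its relative interior is its interior in $\operatorname{span}\mathcal G$. This set is non-empty and invariant under positive scaling, and the relative interior of a product is the product of the relative interiors [11, Section 6]. If $\mathcal G$ is closed, then $\mathcal G^{**}=\mathcal G$ [11, Theorem 14.1]. We also use two immediate consequences of the definition.

- **(R1)** *If $p\in\operatorname{relint}\mathcal G$ and $g\in\mathcal G$, then $p+g\in\operatorname{relint}\mathcal G$.* Indeed, $g+\operatorname{relint}\mathcal G$ is a subset of $\mathcal G$ that is open in $\operatorname{span}\mathcal G$.
- **(R2)** *If a linear functional $\ell$ is non-negative on $\mathcal G$ and vanishes at some $p\in\operatorname{relint}\mathcal G$, then it vanishes on $\mathcal G$.* Indeed, for $g\in\mathcal G$ and small $\varepsilon>0$ we have $p-\varepsilon g\in\mathcal G$, so $\ell(g)\le0$.

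### 2.2 Facial reduction certificates

The linear constraints of (1) define the affine sets

$$
\mathcal A_p:=\{x\in\mathcal V:Ax=b\},\qquad \mathcal A_d:=\{c-A^*y:y\in\mathbb R^m\}.
$$

*Slater's condition* means $\mathcal A_p\cap\operatorname{relint}\mathcal C\ne\emptyset$ for the primal, and $\mathcal A_d\cap\operatorname{relint}\mathcal C^*\ne\emptyset$ for the dual. A *complementary solution* is a primal-dual feasible triple $(x,s,y)$ with $\langle c,x\rangle=\langle b,y\rangle$. An *improving ray* is either an $x\in\mathcal C$ with $Ax=0$ and $\langle c,x\rangle<0$, or a pair $(s,y)$ with $s=-A^*y\in\mathcal C^*$ and $\langle b,y\rangle>0$.

Each $s\in\mathcal C^*$ exposes a face $\mathcal C\cap s^\perp$ of $\mathcal C$. This face is *proper* if it differs from $\mathcal C$, that is, if $s\notin\mathcal C^\perp$. Following [10], we call $s$ a *facial reduction certificate* for $\mathbf P(\mathcal C)$ if its face is proper and $\mathcal A_p\subseteq s^\perp$. A certificate is *optimal* if its face lies in the face of every other certificate. Certificates $x\in\mathcal C$ for $\mathbf D(\mathcal C)$ are defined in the same way, using $\mathcal C^*\cap x^\perp$ and $\mathcal A_d$.

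## 3 Solutions to the homogeneous model

We first put (2) in skew-symmetric form. On $\mathcal E:=\mathbb R^m\times\mathcal V\times\mathbb R$, define

$$
T(y,x,\tau):=\big(Ax-b\tau,\ \ c\tau-A^*y,\ \ \langle b,y\rangle-\langle c,x\rangle\big),\qquad
\mathcal K:=\mathbb R^m\times\mathcal C\times\mathbb R_+ .
$$

Then $T^*=-T$ and $\mathcal K^*=\{0\}\times\mathcal C^*\times\mathbb R_+$. With $u=(y,x,\tau)$ and $v=(0,s,\kappa)$, the system (2) reads

$$
Tu=v,\qquad u\in\mathcal K,\qquad v\in\mathcal K^*. \tag{3}
$$

### 3.1 The least residual

In the following lemma, the subspace $\mathcal U$ selects the equations of (3) that are kept.

**Lemma 1.** *Let $\mathcal K$ be a non-empty, closed, convex cone in a finite-dimensional inner-product space $\mathcal E$. Let $T:\mathcal E\to\mathcal E$ be linear with $T^*=-T$, and let $\mathcal U\subseteq\mathcal E$ be a subspace. At least one of the following holds.*

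- *(i) There are $u\in\operatorname{relint}\mathcal K$ and $v\in\operatorname{relint}\mathcal K^*$ with $v-Tu\in\mathcal U^\perp$.*
- *(ii) There is $\bar u\in\mathcal U\cap\mathcal K$ with $T\bar u\in\mathcal K^*$ such that $T\bar u\notin\mathcal K^\perp$ or $\bar u\notin(\mathcal K^*)^\perp$.*

*Proof.* Put $\mathcal Q:=\mathcal K\times\mathcal K^*$, and let $R(u,v)$ be the orthogonal projection of $v-Tu$ onto $\mathcal U$. Fix $e\in\operatorname{relint}\mathcal Q$, and let $\bar u$ be a point of least norm in the closure $\mathcal D$ of $R(e+\mathcal Q)$. Note that $\mathcal D$ lies in the subspace $\mathcal W:=R(\operatorname{span}\mathcal Q)\subseteq\mathcal U$.

Suppose $\bar u=0$. Then $Re$ is a limit of points $-Rq\in\mathcal W$ with $q\in\mathcal Q$. A linear map is open onto its range, so $R(\operatorname{relint}\mathcal Q)$ is a neighborhood of $Re$ in $\mathcal W$. Hence $-Rq=Re'$ for some $q\in\mathcal Q$ and $e'\in\operatorname{relint}\mathcal Q$. The point $e'+q$ is annihilated by $R$ and lies in $\operatorname{relint}\mathcal Q$ by (R1). This is (i).

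Suppose $\bar u\neq0$. For $q=(u,v)\in\mathcal Q$ and $t\ge0$ we have $\bar u+tRq\in\mathcal D$, so $\|\bar u+tRq\|^2$ has non-negative derivative at $t=0$. Since $\bar u\in\mathcal U$ and $T^*=-T$, this gives

$$
0\le\langle\bar u,Rq\rangle=\langle T\bar u,u\rangle+\langle\bar u,v\rangle\qquad\text{for all }u\in\mathcal K,\ v\in\mathcal K^*.
$$

Taking $v=0$ shows $T\bar u\in\mathcal K^*$, and taking $u=0$ shows $\bar u\in\mathcal K^{**}=\mathcal K$. The right side is not identically zero, because $\bar u$ is a non-zero vector in $\mathcal W$, the span of $R(\mathcal Q)$. This is (ii). $\square$

### 3.2 The relative interior

We now prove the theorem of Permenter, Friberg and Andersen, keeping their numbering of its statements.

**Theorem 1** ([10, Theorem 1]). *Let $\mathcal C\subseteq\mathcal V$ be any non-empty, closed, convex cone. Every $(x,s,y,\tau,\kappa)\in\operatorname{relint}\mathbf H(\mathcal C)$ satisfies $\tau\kappa=0$ and has the following properties.*

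1. *When $\tau>0$, we have $\frac1\tau Ax=b$, $\frac1\tau(A^*y+s)=c$ and $\langle b,y\rangle=\langle c,x\rangle$.*
2. *When $\kappa>0$, we have $Ax=0$, $A^*y+s=0$ and $\langle b,y\rangle>\langle c,x\rangle$.*
3. *When $\tau=\kappa=0$, every $(\hat x,\hat s,\hat y,\hat\tau,\hat\kappa)\in\mathbf H(\mathcal C)$ has $\hat\tau=\hat\kappa=0$ and $\langle c,\hat x\rangle=\langle b,\hat y\rangle=0$. In this case the faces $\mathcal F_p:=\mathcal C\cap s^\perp$ and $\mathcal F_d:=\mathcal C^*\cap x^\perp$ are defined by vectors $s$ and $x$ for which:*
   - *(a) $\mathcal A_p\subseteq s^\perp$;*
   - *(b) $\mathcal A_d\subseteq x^\perp$;*
   - *(c) $\mathcal F_p$ is proper exactly when $\mathcal A_p\cap\operatorname{relint}\mathcal C=\emptyset$;*
   - *(d) $\mathcal F_d$ is proper exactly when $\mathcal A_d\cap\operatorname{relint}\mathcal C^*=\emptyset$;*
   - *(e) $\mathcal F_p$ or $\mathcal F_d$ is proper;*
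   - *(f) $\mathcal F_p\subseteq\mathcal C\cap\hat s^\perp$ whenever $\hat s\in\mathcal C^*$ and $\mathcal A_p\subseteq\hat s^\perp$;*
   - *(g) $\mathcal F_d\subseteq\mathcal C^*\cap\hat x^\perp$ whenever $\hat x\in\mathcal C$ and $\mathcal A_d\subseteq\hat x^\perp$.*

*Proof.* Any solution of (3) satisfies $0=\langle u,Tu\rangle=\langle x,s\rangle+\tau\kappa$. Both terms are non-negative, so $\tau\kappa=0$. Statements 1 and 2 are then the equations (2) with $\kappa=0$ and $\tau=0$, respectively. From now on, assume $\tau=\kappa=0$.

*Step 1: the other solutions.* Fix $p\in\mathcal F_p$ and $d\in\mathcal F_d$. As functions of $(\hat x,\hat s,\hat y,\hat\tau,\hat\kappa)$, the quantities $\hat\tau$, $\hat\kappa$, $\langle\hat s,p\rangle$ and $\langle\hat x,d\rangle$ are linear, are non-negative on $\mathbf H(\mathcal C)$, and vanish at our relative interior point. By (R2), every point of $\mathbf H(\mathcal C)$ satisfies

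$$
\hat\tau=\hat\kappa=0,\qquad \mathcal F_p\subseteq\hat s^\perp,\qquad \mathcal F_d\subseteq\hat x^\perp. \tag{4}
$$

Thus $A\hat x=0$, $\hat s=-A^*\hat y$ and $\langle b,\hat y\rangle=\langle c,\hat x\rangle=:\theta$. If $\theta\ne0$, then $(0,\hat s,\hat y,0,\theta)$ or $(\hat x,0,0,0,-\theta)$ solves (2) with a positive last coordinate, contrary to (4). So $\theta=0$.

*Step 2: statements (a), (b), (f) and (g).* The set $\mathcal A_p$ is non-empty. Otherwise some $\hat y$ would have $A^*\hat y=0$ and $\langle b,\hat y\rangle=1$, and the solution $(0,0,\hat y,0,1)$ would violate (4). Since $(\operatorname{null}A)^\perp=\operatorname{range}A^*$, it follows that for all $\hat s,\hat x\in\mathcal V$,

$$
\begin{aligned}
\mathcal A_p\subseteq\hat s^\perp&\iff \hat s=-A^*\hat y\ \text{ for some $\hat y$ with }\langle b,\hat y\rangle=0,\\
\mathcal A_d\subseteq\hat x^\perp&\iff A\hat x=0\ \text{ and }\ \langle c,\hat x\rangle=0 .
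\end{aligned}
$$

Read from right to left, these equivalences and Step 1 give (a) and (b). Read from left to right, they extend the vectors in (f) and (g) to solutions $(0,\hat s,\hat y,0,0)$ and $(\hat x,0,0,0,0)$ of (2). Then (4) gives (f) and (g).

*Step 3: statements (c), (d) and (e).* If $\mathcal A_p$ meets $\operatorname{relint}\mathcal C$, then (a) and (R2) give $\mathcal F_p=\mathcal C$. If $\mathcal A_d$ meets $\operatorname{relint}\mathcal C^*$, then (b) and (R2) give $\mathcal F_d=\mathcal C^*$.

The rest comes from Lemma 1. Its alternative (i) provides $u=(y',x',\tau')$ and $v=(0,s',\kappa')$ with $x'\in\operatorname{relint}\mathcal C$, $s'\in\operatorname{relint}\mathcal C^*$ and $\tau',\kappa'>0$. Its alternative (ii) provides a solution $\bar u=(\bar y,\bar x,\bar\tau)\in\mathcal U$, $T\bar u=(0,\bar s,\bar\kappa)$ of (3). Here $\bar\tau=\bar\kappa=0$ by (4), so (ii) says that $\bar s\notin\mathcal C^\perp$ or $\bar x\notin(\mathcal C^*)^\perp$. Again by (4), the first possibility makes $\mathcal F_p$ proper and the second makes $\mathcal F_d$ proper. It remains to choose $\mathcal U$.

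- Take $\mathcal U=\mathbb R^m\times\{0\}\times\{0\}$. In case (i), $Ax'=b\tau'$, so $x'/\tau'\in\mathcal A_p\cap\operatorname{relint}\mathcal C$. In case (ii), $\bar x=0$, so $\mathcal F_p$ is proper. This proves (c).
- Take $\mathcal U=\{0\}\times\mathcal V\times\{0\}$. In case (i), $s'=c\tau'-A^*y'$, so $s'/\tau'\in\mathcal A_d\cap\operatorname{relint}\mathcal C^*$. In case (ii), $\bar s=c\bar\tau-A^*\bar y=0$, so $\mathcal F_d$ is proper. This proves (d).
- Take $\mathcal U=\mathcal E$. Case (i) would give a solution of (3) with $\tau'\kappa'>0$, which is impossible. So (ii) holds, and this proves (e). $\square$

The interpretation of Theorem 1 given in [10, Corollaries 1 and 2] follows at once.

**Corollary 1.** *Let $\mathcal C$ be a non-empty, closed, convex cone, and let $(x,s,y,\tau,\kappa)\in\operatorname{relint}\mathbf H(\mathcal C)$. Then $\tau>0$ exactly when (1) has a complementary solution, and $\kappa>0$ exactly when it has an improving ray. If $\tau=\kappa=0$, at least one problem fails Slater's condition. In that case $s$ is an optimal certificate for $\mathbf P(\mathcal C)$ exactly when the primal fails it, and $x$ is an optimal certificate for $\mathbf D(\mathcal C)$ exactly when the dual fails it.*

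*Proof.* Statements 1 and 2 of Theorem 1 produce a complementary solution and an improving ray, respectively. Conversely, a complementary solution extends to a point of $\mathbf H(\mathcal C)$ with $\hat\tau=1$, and an improving ray extends to one with $\hat\kappa>0$. By (R2), these force $\tau>0$ and $\kappa>0$, respectively. The remaining assertions restate (a)–(g). $\square$

We also recover the duality theorem that [10] uses to prove (e).

**Corollary 2.** *Let $\mathcal C$ be a non-empty, closed, convex cone. If $\mathbf P(\mathcal C)$ and $\mathbf D(\mathcal C)$ both satisfy Slater's condition, then they have a complementary solution.*

*Proof.* Take $(x,s,y,\tau,\kappa)\in\operatorname{relint}\mathbf H(\mathcal C)$ and suppose $\tau=0$. For feasible points $x'$ and $(s',y')$, we get $\langle b,y\rangle=-\langle x',s\rangle\le0$ and $\langle c,x\rangle=\langle s',x\rangle\ge0$. Hence $\kappa=0$, and (c)–(e) contradict the hypothesis. So $\tau>0$, and statement 1 applies. $\square$

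The next example computes the least residuals behind the first two rows of Table 1.

**Example 1** (Data from [10, Example 4]). Minimize $x_3$ subject to $x_1=1$ over the self-dual cone $\mathcal C=\{x\in\mathbb R^3: x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\}$. The residual of the first equation of (2) is $\tau-x_1$, which takes every real value on $e+\mathcal Q$. The least residual is therefore zero, and the primal has a Slater point, for instance $(1,1,0)$.

The residual of the second equation is $r=s+(y,0,-\tau)$. On $\mathcal Q$, it satisfies $r_2\ge0$ and takes every value with $r_2>0$. If the $s$-component of $e$ is $(1,1,0)$, then $\mathcal D=\{r:r_2\ge1\}$. The point of least norm is $(0,1,0)$, which is a facial reduction certificate for the dual.

## 4 Conclusions

The three existence claims in the theorem of Permenter, Friberg and Andersen are instances of one fact: a non-zero least residual of the shifted homogeneous model solves the model. The rest of the proof is linear algebra and the definition of the relative interior. The hypotheses and conclusions are those of [10], so Theorem 1 can be used there without change. We have not revisited the further arguments in [10] on the extended embedding and the solution algorithms.
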